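# SEMILONG-STEP METHODS FOR SEMIDEFINITE PROGRAMMING: THE SHARP RADIUS FOR THE MONTEIRO–TSUCHIYA FAMILY AND A CORRECTED VARIANT WITH $O(\sqrt nL)$ ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Tsuchiya proved that the feasible semilong-step path-following method for semidefinite programming (SDP), with any direction of their (MT) family, needs $O(nL)$ iterations when the operator norm neighborhood has radius $\gamma<1/\sqrt2$. We improve both the radius and the bound. First, the unmodified method needs $O(nL)$ iterations for every fixed $\gamma<4/5$. Second, if a corrector is added to each step and the neighborhood is slightly enlarged, the bound drops to $O(\sqrt nL)$ for every fixed $\gamma<4/5$. This second result holds for the whole MT family and for the whole Monteiro–Zhang family, including the Alizadeh–Haeberly–Overton direction. Third, the constant $4/5$ cannot be increased for the MT family. For $4/5<\gamma<1$ and all large $n$, there are instances on which the semilong-step method with the pure Newton direction does not drive the duality gap to zero. The same holds for the long-step method with any $\gamma\in(0,1)$. When $\gamma>4/5$ and the centrality parameter is at most $1/5$, the failure can occur from a starting point on the central path. The case $\gamma=4/5$ is left open.

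**Key words.** semidefinite programming, interior-point methods, polynomial complexity, wide neighborhoods, pure Newton directions

**AMS subject classifications.** 90C22, 90C51, 65K05

## 1. Introduction

Primal-dual path-following methods for SDP linearize a symmetric form of the central path equation $XS=\nu I$. Symmetrizing $PXSP^{-1}$, where $P$ is nonsingular, gives the Monteiro–Zhang (MZ) family of directions [6, 9, 13]. Its member with $P=I$ is the Alizadeh–Haeberly–Overton (AHO) direction [2]. Monteiro and Tsuchiya [8] linearize instead

$$(PXP^T)^{1/2}(P^{-T}SP^{-1})(PXP^T)^{1/2}=\nu I. \tag{1.1}$$

This gives the MT family, whose member with $P=I$ is called the pure Newton direction. Both families contain the Nesterov–Todd (NT) direction.

Iteration bounds below refer to reducing the duality gap by the factor $2^{-L}$. For the whole MT family, [8] proves an $O(\sqrt nL)$ bound in a narrow Frobenius norm neighborhood. It also proves an $O(nL)$ bound for the semilong-step method, which uses the wide neighborhood $\mathcal N_\infty(\gamma)$, provided that $\gamma<1/\sqrt2$. For the long-step method it obtains $O(n^{3/2}L)$ under a restriction on $P$. The long-step analyses of Monteiro and Zhang [9] and of Burer and Monteiro [3] also restrict the scaling. For the whole MZ family, Monteiro [7] proves $O(\sqrt nL)$ in a narrow neighborhood. The lack of a semilong-step result for the AHO direction is pointed out in [8].

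Another line of work obtains $O(\sqrt nL)$ bounds in wide neighborhoods by changing the target of the Newton step. Sturm and Zhang [12] did this for linear programming with a neighborhood of a region of centers, and Ai and Zhang [1] did it for monotone linear complementarity problems. Li and Terlaky [5] carried the approach of [1] over to SDP. Their neighborhoods are one-sided, and in that respect wider than ours. However, their scaled iterates must commute, and their bound $O(\sqrt{\kappa_\infty n}\,L)$ involves a quantity $\kappa_\infty$ that depends on the scaling. This gives $O(\sqrt nL)$ for the NT direction, but covers neither the pure Newton nor the AHO direction. (Bounds obtained by changing the barrier, as in [11], concern a different central path.)

This paper proves three results. The first two place no restriction on the scaling matrices.

1. The semilong-step method of [8] needs $O(nL)$ iterations for every fixed $\gamma<4/5$ (Corollary 4.2).
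2. A corrected semilong-step method needs $O(\sqrt nL)$ iterations from any point of $\mathcal N_\infty(\gamma)$, for every fixed $\gamma<4/5$ and every MT or MZ direction (Corollary 5.2). It keeps a constant centrality parameter and takes the longest step in a neighborhood containing $\mathcal N_\infty(\gamma)$. Each iteration solves one linear system with two right-hand sides.
3. With the pure Newton direction and large $n$, the semilong-step method can fail for every $\gamma\in(4/5,1)$, and the long-step method for every $\gamma\in(0,1)$ (Corollary 6.5). Hence $4/5$ is the sharp threshold in the first result, and some restriction on $P$ is necessary in the long-step theorem of [8].

To our knowledge, the second result is the first $O(\sqrt nL)$ bound in a wide neighborhood for the pure Newton direction, and the first polynomial bound in a wide neighborhood for a method based on the AHO system. The design of that method is borrowed. Measuring the distance to a region of targets is the idea of [12] and [1], and correcting toward a box of complementarity products is due to Gondzio [4]. Our contribution is the analysis for arbitrary scalings.

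Regarding the third result, Muramatsu and Vanderbei [10] showed that several primal-dual affine-scaling methods for SDP can converge to nonoptimal points. Our example allows centering and keeps the iterates in a neighborhood of the central path.

Section 2 describes the problem and the directions. Section 3 contains the basic estimates. Sections 4, 5, and 6 prove the three results in order, and section 7 lists open questions.

**1.1. Notation and terminology.** We write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, and $\succeq$, $\succ$ for the semidefinite order and its strict version. We set $A\bullet B=\operatorname{Tr}A^TB$ and $\operatorname{sym}A=(A+A^T)/2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The least eigenvalue of a matrix $A$ with real spectrum is $\lambda_{\min}[A]$. The symbol $\oplus$ forms block diagonal matrices.

## 2. The SDP problem and preliminary discussion

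This section fixes the setting and reduces both families of directions to a common form.

**2.1. The SDP problem.** We study the pair

$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$

with $C,A_i\in\mathcal S^n$. Let $\mathcal F^0$ be the set of feasible triples $z=(X,S,y)$ with $X,S\succ0$. We assume that $\mathcal F^0\ne\emptyset$ and that the $A_i$ are linearly independent. For $z\in\mathcal F^0$ put

$$V\equiv X^{1/2}SX^{1/2},\qquad \mu\equiv (X\bullet S)/n.$$

The central path consists of the points with $V=\mu I$. For $\gamma\in(0,1)$, the semilong-step and long-step neighborhoods are

$$\mathcal N_\infty(\gamma)\equiv\{z\in\mathcal F^0:\|V-\mu I\|\le\gamma\mu\},\qquad \mathcal N_{-\infty}(\gamma)\equiv\{z\in\mathcal F^0:V\succeq(1-\gamma)\mu I\}.$$

The first is contained in the second.

**2.2. The search directions and the generic algorithm.** Every direction $\Delta z=(\Delta X,\Delta S,\Delta y)$ is required to satisfy

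$$A_i\bullet\Delta X=0\quad(i=1,\dots,m),\qquad \sum_i\Delta y_iA_i+\Delta S=0. \tag{2.1}$$

Fix $z\in\mathcal F^0$, a nonsingular $P$, and a right-hand side $H\in\mathcal S^n$. Put $X_P=PXP^T$, $S_P=P^{-T}SP^{-1}$, and $Q=X_P^{-1/2}PX^{1/2}$. Then $Q$ is orthogonal, and the left-hand side of (1.1) equals $QVQ^T$.

The *MT system* consists of (2.1) and

$$US_PX_P^{1/2}+X_P^{1/2}S_PU+X_P^{1/2}P^{-T}\Delta SP^{-1}X_P^{1/2}=QHQ^T. \tag{2.2}$$

Here $U\in\mathcal S^n$ is the unique solution of $X_P^{1/2}U+UX_P^{1/2}=P\Delta XP^T$. The matrix square root is analytic on positive definite matrices, and $U$ is its derivative at $X_P$ in the direction $P\Delta XP^T$ [8, Lemmas 2.1 and 2.2].

The *MZ system* consists of (2.1) and

$$\operatorname{sym}\big[P(\Delta XS+X\Delta S-X^{1/2}HX^{-1/2})P^{-1}\big]=0. \tag{2.3}$$

For $H=\sigma\mu I-V$, these systems define the usual MT and MZ directions with centrality parameter $\sigma$. Throughout, we write

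$$D\equiv X^{-1/2}\Delta XX^{-1/2},\qquad Z\equiv X^{1/2}\Delta SX^{1/2}.$$

By (2.1), $D\bullet Z=0$. Also, $(X+\Delta X)(S+\Delta S)$ is similar to $(I+D)(V+Z)$.

LEMMA 2.1. *Let $\Delta z$ solve the MT or the MZ system at $z\in\mathcal F^0$. There is a real matrix $W$, depending linearly on $\Delta X$, with*

$$W+W^T=D,\qquad \operatorname{Tr}W^2\ge0, \tag{2.4}$$

*such that the matrix*

$$\bar H\equiv WV+VW^T+Z \tag{2.5}$$

*has the following properties:*

(a) *for the MT system, $\bar H=H$;*

(b) *for the MZ system, $W=D/2$ and $\|\bar H-H\|_F\le\frac12\|DV-VD\|_F$.*

*In both cases,*

$$(X+\Delta X)\bullet(S+\Delta S)=n\mu+\operatorname{Tr}H. \tag{2.6}$$

*Proof.* For the MT system, take $W=Q^TUX_P^{-1/2}Q$. This matrix is similar to the symmetric matrix $X_P^{-1/4}UX_P^{-1/4}$, so $\operatorname{Tr}W^2\ge0$. We have $X_P^{-1/2}P=QX^{-1/2}$ and $X_P^{1/2}P^{-T}=QX^{1/2}$. With these identities, the equation for $U$ becomes $W+W^T=D$, and (2.2) becomes $\bar H=H$.

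For the MZ system, we use an argument of the kind found in [7]. By (2.3), the matrix $N=DV+Z-H$ is similar to a skew-symmetric matrix. Thus $\operatorname{Tr}N=0$ and $\operatorname{Tr}N^2\le0$. With $W=D/2$, the symmetric part of $N$ is $\bar H-H$ and its skew-symmetric part is $(DV-VD)/2$. The difference of their squared Frobenius norms is $\operatorname{Tr}N^2$, which proves (b).

In both cases $\operatorname{Tr}\bar H=\operatorname{Tr}H$. Since $D\bullet Z=0$, we have $\operatorname{Tr}[(I+D)(V+Z)]=n\mu+\operatorname{Tr}\bar H$, and (2.6) follows. ∎

The next algorithm is that of [8]. It is the semilong-step method when $\mathcal N=\mathcal N_\infty(\gamma)$ and the long-step method when $\mathcal N=\mathcal N_{-\infty}(\gamma)$.

ALGORITHM I. Let $z^0\in\mathcal N$, $\sigma\in(0,1)$, and $k=0$.

**Repeat until** $\mu_k\le2^{-L}\mu_0$:

1. Choose a nonsingular matrix $P^k$.
2. Solve the MT system at $z^k$ with $H=\sigma\mu_kI-V^k$ to obtain $\Delta z^k$.
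3. Let $\alpha_k=\max\{\alpha\in[0,1]:z^k+\alpha\Delta z^k\in\mathcal N\}$.
4. Set $z^{k+1}=z^k+\alpha_k\Delta z^k$ and increase $k$ by one.

**End**

The maximum in step 3 is attained. Indeed, by (2.6) the eigenvalues of $XS$ at admissible points are at least $(1-\gamma)\sigma\mu_k$, so the set of admissible stepsizes is closed.

## 3. Technical results

In this section we bound the directions and the error of the linearization. The constant $4/5$ comes from the following inequality.

LEMMA 3.1. *Let $a\ge0$ and let $B\in\mathcal S^n$ satisfy $aI\preceq B\preceq9aI$. Then every real $n\times n$ matrix $W$ satisfies*

$$\operatorname{Tr}[(W+W^T)WB]\ge2a\operatorname{Tr}W^2.$$

*Proof.* After an orthogonal change of basis, $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Then

$$\operatorname{Tr}[(W+W^T)WB]=\sum_i2\lambda_iW_{ii}^2+\sum_{i<j}(W_{ij}+W_{ji})(\lambda_jW_{ij}+\lambda_iW_{ji}). \tag{3.1}$$

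Subtracting $2a\operatorname{Tr}W^2$ leaves

$$\sum_i2(\lambda_i-a)W_{ii}^2+\sum_{i<j}\big[\lambda_jW_{ij}^2+\lambda_iW_{ji}^2+(\lambda_i+\lambda_j-4a)W_{ij}W_{ji}\big].$$

The hypothesis gives $(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2\le4a\le(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2$. Equivalently, $|\lambda_i+\lambda_j-4a|\le2\sqrt{\lambda_i\lambda_j}$. Hence every summand is nonnegative. ∎

For the rest of this section we assume

$$0<\gamma<4/5,\qquad z\in\mathcal N_\infty(\gamma),\qquad w\equiv1-5\gamma/4. \tag{3.2}$$

LEMMA 3.2. *Under (3.2), the MT and MZ systems are uniquely solvable for every $P$ and $H$, and the map $H\mapsto\bar H$ is linear. Moreover,*

$$w\mu\|D\|_F\le\|\bar H\|_F, \tag{3.3}$$

$$\|\bar H-H\|_F^2\le(1-w)\|\bar H\|_F^2, \tag{3.4}$$

$$\|\bar H\|_F\le\frac2w\|H\|_F,\qquad \|H-w\bar H\|_F\le\Big(1-\frac w2\Big)\|H\|_F. \tag{3.5}$$

*Proof.* Consider any solution. The spectrum of $V-w\mu I$ lies in $[\gamma\mu/4,\,9\gamma\mu/4]$. Lemma 3.1, (2.4), and $D\bullet Z=0$ therefore give

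$$D\bullet\bar H=2\operatorname{Tr}(DWV)\ge2w\mu\operatorname{Tr}(DW)=w\mu\|D\|_F^2.$$

This implies (3.3).

Inequality (3.4) needs proof only for the MZ system with $D\neq0$. Use a basis in which $V=\operatorname{diag}(\lambda_i)$, and put $\theta_{ij}=|\lambda_i-\lambda_j|/2\le\gamma\mu$. The number $c=\frac12\|DV-VD\|_F$ satisfies $c^2=\sum_{i,j}\theta_{ij}^2D_{ij}^2$. Since $(\lambda_i+\lambda_j)/2\ge(1-\gamma)\mu+\theta_{ij}$,

$$D\bullet\bar H=\sum_{i,j}\frac{\lambda_i+\lambda_j}2D_{ij}^2\ge(1-\gamma)\mu\|D\|_F^2+\frac{c^2}{\gamma\mu}\ge2\sqrt{\frac{1-\gamma}\gamma}\;c\,\|D\|_F.$$

Consequently

$$c^2\le\frac{\gamma}{4(1-\gamma)}\|\bar H\|_F^2\le\frac{5\gamma}4\|\bar H\|_F^2,$$

and Lemma 2.1(b) gives (3.4).

From (3.4) and $\sqrt{1-w}\le1-w/2$ we get $\|\bar H\|_F\le\|H\|_F+(1-w/2)\|\bar H\|_F$. This is the first part of (3.5). Expanding (3.4) gives $2H\bullet\bar H\ge\|H\|_F^2+w\|\bar H\|_F^2$. Hence

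$$\|H-w\bar H\|_F^2=\|H\|_F^2-2wH\bullet\bar H+w^2\|\bar H\|_F^2\le(1-w)\|H\|_F^2,$$

which gives the second part.

Finally, if $H=0$, then $\bar H=0$ by (3.5) and $D=0$ by (3.3). It follows that $W=0$, $Z=0$, and $\Delta y=0$. Each system is square, so it is uniquely solvable. Linearity of $H\mapsto\bar H$ follows. ∎

The next lemma takes the place of the Taylor estimates in [8]. Only the spectrum of the new product matters, so we may use a convenient factor of the new primal matrix instead of its square root.

LEMMA 3.3. *Assume (3.2). Let $\Delta z$ solve the MT or MZ system, and suppose that $\delta\equiv\|\bar H\|_F/(w\mu)<1$. Then there is a matrix $V_+\in\mathcal S^n$, similar to $(X+\Delta X)(S+\Delta S)$, such that*

$$\|V_+-V-\bar H\|_F\le12\mu\delta^2.$$

*If $V_+\succ0$, then $z+\Delta z\in\mathcal F^0$.*

*Proof.* By (3.3), $\|D\|_F\le\delta<1$, so $X+\Delta X\succ0$. Let $K=(W-W^T)/2$. Since $\operatorname{Tr}W^2=\|D/2\|_F^2-\|K\|_F^2\ge0$, we have $\|K\|_F\le\delta/2$ and $\|W\|_F\le\delta/\sqrt2$. Using $D\bullet Z=0$ and (2.5),

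$$\|Z\|_F\le\|Z+\mu D\|_F=\|\bar H-W(V-\mu I)-(V-\mu I)W^T\|_F\le(w+\sqrt2\gamma)\mu\delta\le\tfrac65\mu\delta.$$

Define

$$F=\exp(K)(I+D)^{1/2},\qquad V_+=F(V+Z)F^T.$$

The matrix $\exp(K)$ is orthogonal, so $F^TF=I+D$ and $\|F\|\le\sqrt2$. Thus $V_+$ is similar to $(I+D)(V+Z)$. It is also congruent to $S+\Delta S$, which proves the last assertion.

For real $t$ we have $|e^{it}-1|\le|t|$ and $|e^{it}-1-it|\le t^2/2$. For $|t|<1$ we have $|\sqrt{1+t}-1|\le|t|$ and $|\sqrt{1+t}-1-t/2|\le t^2/2$. Apply these inequalities to the eigenvalues of the normal matrices $K$ and $D$. They show that $J\equiv F-I$ satisfies $\|J\|_F\le3\delta/2$, and that

$$R\equiv J-W=(\exp(K)-I-K)+\tfrac12(\exp(K)-I)D+\exp(K)\big[(I+D)^{1/2}-I-\tfrac12D\big]$$

satisfies $\|R\|_F\le(\frac18+\frac14+\frac12)\delta^2=\frac78\delta^2$. Now

$$V_+-V-\bar H=RV+VR^T+JVJ^T+JZF^T+ZJ^T.$$

Since $\|V\|\le\frac95\mu$, the Frobenius norm of this matrix is at most

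$$\Big[\tfrac95\big(\tfrac74+\tfrac94\big)+\tfrac32\cdot\tfrac65(\sqrt2+1)\Big]\mu\delta^2\le12\mu\delta^2.\qquad∎$$

## 4. The semilong-step method for radii below 4/5

We now extend Theorem 4.3 and Corollary 5.3 of [8] to all $\gamma<4/5$.

THEOREM 4.1. *Assume (3.2), and let $\sigma\in(0,1)$. Let $\Delta z$ solve the MT system, for any nonsingular $P$, with right-hand side $G\equiv\sigma\mu I-V$. Put*

$$\tilde\alpha\equiv\min\Big\{1,\ \frac{\sigma\gamma(1-5\gamma/4)^2}{12n[\gamma^2+(1-\sigma)^2]}\Big\}.$$

*Then for every $\alpha\in[0,\tilde\alpha]$:*

(a) *$z+\alpha\Delta z\in\mathcal N_\infty(\gamma)$;*

(b) *the duality gap at this point is $n\mu(\alpha)$, where $\mu(\alpha)\equiv(1-\alpha+\alpha\sigma)\mu$.*

*Proof.* The step $\alpha\Delta z$ has $\bar H=H=\alpha G$, so (b) follows from (2.6). Since $\operatorname{Tr}(V-\mu I)=0$,

$$\|G\|_F^2=\|V-\mu I\|_F^2+n(1-\sigma)^2\mu^2\le n[\gamma^2+(1-\sigma)^2]\mu^2. \tag{4.1}$$

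Hence $\delta=\alpha\|G\|_F/(w\mu)$ satisfies $12\delta^2\le\alpha\sigma\gamma<1$. Also $V+\alpha G-\mu(\alpha)I=(1-\alpha)(V-\mu I)$. Lemma 3.3 gives

$$\|V_+-\mu(\alpha)I\|\le(1-\alpha)\gamma\mu+\alpha\sigma\gamma\mu=\gamma\mu(\alpha).$$

In particular $V_+\succ0$, and (a) follows. ∎

COROLLARY 4.2 (polynomiality of the semilong-step method for the MT family). *Let $\gamma\in(0,4/5)$ and $\sigma\in(0,1)$. For every sequence $\{P^k\}$, Algorithm I with $\mathcal N=\mathcal N_\infty(\gamma)$ is well defined and satisfies $\mu_k\le[1-(1-\sigma)\tilde\alpha]^k\mu_0$. For fixed $\gamma$ and $\sigma$, it stops after $O(nL)$ iterations.*

*Proof.* The directions exist by Lemma 3.2, and $\alpha_k\ge\tilde\alpha$ by Theorem 4.1. Now apply (2.6). ∎

## 5. A corrected semilong-step method for the MT and MZ families

In this section we add a corrector that raises the guaranteed stepsize from order $1/n$ to order $1/\sqrt n$. Let

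$$\mathcal T(\gamma)\equiv\{T\in\mathcal S^n:\operatorname{Tr}T=n,\ \|T-I\|\le\gamma\}.$$

This set is compact, convex, and invariant under orthogonal similarity. For $z\in\mathcal F^0$, let $T(z)$ be its point nearest to $V/\mu$ in the Frobenius norm. To compute $T(z)$, one shifts the eigenvalues of $V/\mu$ by a common amount and truncates them to $[1-\gamma,1+\gamma]$, choosing the shift so that the results sum to $n$. Define

$$E(z)\equiv V-\mu T(z),\qquad \mathcal N(\gamma,\beta)\equiv\{z\in\mathcal F^0:\|E(z)\|_F\le\beta\mu\}.$$

Then $\operatorname{Tr}E(z)=0$, the number $\|E(z)\|_F$ depends only on the spectrum of $XS$, and

$$\mathcal N_\infty(\gamma)\subset\mathcal N(\gamma,\beta)\subset\mathcal N_\infty(\gamma+\beta). \tag{5.1}$$

In this section the parameters satisfy

$$\gamma>0,\qquad w\equiv1-\tfrac54(\gamma+\beta)>0,\qquad 0<\beta\le w^3/250. \tag{5.2}$$

For each $\gamma\in(0,4/5)$, these conditions hold for all sufficiently small $\beta>0$, independently of $n$.

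ALGORITHM II. Let $z^0\in\mathcal N(\gamma,\beta)$, $\sigma\in(0,1)$, and $k=0$.

**Repeat until** $\mu_k\le2^{-L}\mu_0$:

1. Choose a nonsingular matrix $P^k$ and either the MT or the MZ system.
2. Solve that system at $z^k$ with $H=\sigma\mu_kI-V^k$ to obtain $\Delta z^k$, and with $H=-wE(z^k)$ to obtain $\Delta_cz^k$.
3. Let $\alpha_k=\max\{\alpha\in[0,1]:z^k+\Delta_cz^k+\alpha\Delta z^k\in\mathcal N(\gamma,\beta)\}$.
4. Set $z^{k+1}=z^k+\Delta_cz^k+\alpha_k\Delta z^k$ and increase $k$ by one.

**End**

The two solves share one coefficient matrix. If $z^k\in\mathcal N_\infty(\gamma)$, the corrector vanishes. The algorithm then moves along the ordinary direction, at least as far as the semilong-step method would.

THEOREM 5.1. *Assume (5.2). Let $z\in\mathcal N(\gamma,\beta)$ and $\sigma\in(0,1)$. For either system and any nonsingular $P$, the directions $\Delta z$ and $\Delta_cz$ of step 2 exist and are unique. Put*

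$$\hat\alpha\equiv\frac{w^2\beta}{24\sqrt n}.$$

*Then for every $\alpha\in[0,\hat\alpha]$:*

(a) *$z+\Delta_cz+\alpha\Delta z\in\mathcal N(\gamma,\beta)$;*

(b) *the duality gap at this point is $n\mu(\alpha)$, where $\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu$.*

*Proof.* By (5.1), the results of section 3 apply with $\gamma+\beta$ in place of $\gamma$. This gives existence and uniqueness.

Write $T=T(z)$, $E=E(z)$, and $G=\sigma\mu I-V$. Let $\bar E$ and $\bar G$ be the images of $E$ and $G$ under the linear map of Lemma 3.2. The combined step has

$$H=\alpha G-wE,\qquad \bar H=\alpha\bar G-w\bar E.$$

Since $\operatorname{Tr}E=0$, statement (b) follows from (2.6), in fact for every $\alpha$.

As in (4.1), $\|G\|_F\le\sqrt{2n}\,\mu$. By (3.4) and (3.5),

$$\alpha\|\bar G-G\|_F\le\alpha\|\bar G\|_F\le\frac{3\alpha\sqrt n}w\,\mu\le\frac w8\beta\mu,\qquad w\|\bar E\|_F\le2\beta\mu.$$

Thus $\delta=\|\bar H\|_F/(w\mu)\le17\beta/(8w)<1$. Lemma 3.3 and (5.2) give

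$$\|V_+-V-\bar H\|_F\le\frac{55\beta^2}{w^2}\,\mu\le\frac w4\beta\mu.$$

By convexity, $T_\alpha\equiv[(1-\alpha)T+\alpha\sigma I]/(1-\alpha+\alpha\sigma)$ belongs to $\mathcal T(\gamma)$. A direct calculation shows that

$$V+\bar H-\mu(\alpha)T_\alpha=(E-w\bar E)-\alpha E+\alpha(\bar G-G).$$

Apply the second inequality in (3.5) to $E$. Since $\alpha\le w/16$, we obtain

$$\|V_+-\mu(\alpha)T_\alpha\|_F\le\Big(1-\frac w2+\alpha+\frac w8+\frac w4\Big)\beta\mu\le(1-\alpha)\beta\mu\le\beta\mu(\alpha).$$

It follows that $V_+\succeq(1-\gamma-\beta)\mu(\alpha)I\succ0$, so the new point lies in $\mathcal F^0$. Its product $XS$ has the same spectrum as $V_+$, and (a) follows. ∎

COROLLARY 5.2 (complexity of the corrected method for the MT and MZ families). *Assume (5.2), and let $\sigma\in(0,1)$. From any $z^0\in\mathcal N(\gamma,\beta)$, in particular from any $z^0\in\mathcal N_\infty(\gamma)$, Algorithm II is well defined and stops after at most*

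$$\Big\lceil\frac{24\sqrt n\,L}{(1-\sigma)w^2\beta}\Big\rceil$$

*iterations, whatever choices are made in step 1. For fixed $\gamma$, $\beta$, and $\sigma$, this is $O(\sqrt nL)$.*

*Proof.* The set in step 3 contains $[0,\hat\alpha]$ by Theorem 5.1, and it is closed for the same reason as in Algorithm I. By (2.6), $\mu_{k+1}\le[1-(1-\sigma)\hat\alpha]\mu_k$. ∎

## 6. Failure of the pure Newton direction in wider neighborhoods

Throughout this section we use the MT system with $P=I$. We construct instances on which the gap stays bounded away from zero.

The instances have a $3\times3$ block and three blocks that are multiples of the identity. Dual feasibility forces a certain linear function of the $3\times3$ dual block to increase as the stepsizes accumulate. The next lemma lets us place that function at a local maximum.

LEMMA 6.1. *Let $V_*=\operatorname{diag}(a,a,a')$ with $a'>9a>0$. There are matrices $X_*\succ0$ and $\Omega_*$ in $\mathcal S^3$, with $\Omega_*$ nonsingular and indefinite, such that*

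$$g(t)\equiv V_*\bullet\big[(X_*+t\Omega_*)^{-1/2}\,\Omega_*\,(X_*+t\Omega_*)^{-1/2}\big]$$

*has a strict local maximum at $t=0$.*

*Proof.* Since $a'>9a$, we can choose $x$ with $a/(a'-3a)<x^2<1/6$. Let

$$W_0=\begin{pmatrix}1&0&x\\0&-1&x\\-3x&-3x&0\end{pmatrix}.$$

Its characteristic polynomial $\lambda(\lambda^2-1+6x^2)$ has distinct real roots. By (3.1),

$$\operatorname{Tr}[(W_0+W_0^T)W_0V_*]=4a-4(a'-3a)x^2<0.$$

For a suitable small $\eta$, the matrices $W=W_0+\eta I$ and $D=W+W^T$ still satisfy $\operatorname{Tr}(DWV_*)<0$, and $D$ is nonsingular and indefinite.

Write $W=J\Lambda J^{-1}$ with $J$ real and $\Lambda$ real diagonal. Put $R=JJ^T$. Then $U=WR=J\Lambda J^T$ is symmetric. Set

$$\Omega_*=RU+UR=RDR,\qquad X_t=R^2+t\Omega_*,\qquad D_t=X_t^{-1/2}\Omega_*X_t^{-1/2}.$$

The derivative of $X_t^{1/2}$ at $t=0$ is $U$, so that of $D_t$ is $-W^TD-DW$. Hence $V_*\bullet D_t$ has derivative $-2\operatorname{Tr}(DWV_*)>0$ at $t=0$.

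The eigenvalues of $D_t$ are $d_i/(1+td_i)$, where the $d_i$ are those of $D$. Let $\bar t=-1/\lambda_{\min}[D]>0$. On $[0,\bar t)$ these eigenvalues are bounded above, and one of them tends to $-\infty$ as $t\uparrow\bar t$. Thus $V_*\bullet D_t\to-\infty$, and this function has a maximizer $t_*\in(0,\bar t)$. The function is analytic and nonconstant, so $t_*$ is a strict local maximizer. Take $X_*=X_{t_*}$. ∎

We now build the instance. Fix $\gamma,\tau\in(0,1)$ with

$$9(1-\gamma)<\frac{(1+\tau)^2}{4\tau}. \tag{6.1}$$

The number $\tau$ will be the centrality parameter of the first step. For $\rho\in(0,1+\tau)$ and $\sigma\in[0,1]$, define

$$f(\rho)=\frac{\rho(1+\tau-\rho)}\tau,\qquad e(\rho)=1-\frac1\rho,\qquad \psi(\rho,\sigma)=\sigma-f(\rho)-\frac{\tau(1-\sigma)}{1-\tau}f(\rho)e(\rho).$$

The range of $f$ is $(0,(1+\tau)^2/(4\tau)]$. Also $f(1)=f(\tau)=1$ and $f'(\tau)>0$.

Let $a=1-\gamma$, and choose $a'>9a$ in the range of $f$. If $\gamma>4/5$, choose it so that also $a'<1+\gamma$. Take $V_*,X_*,\Omega_*,g$ from Lemma 6.1, and a diagonal $Y_*\succ0$ with $f(Y_*)=V_*$.

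Choose distinct $\rho_1,\rho_2\ne\tau$ so close to $1$ that $|f(\rho_j)-1|<\gamma$. Define $\xi_1,\xi_2$ by the nonsingular system

$$\sum_{j=1}^2\xi_j(\rho_j-\tau)=\tau,\qquad \sum_{j=1}^2\xi_j\rho_j(\rho_j-\tau)=0. \tag{6.2}$$

We have

$$\psi(\rho,1)=\frac{(\rho-1)(\rho-\tau)}\tau,\qquad \psi(\rho,0)=-\frac{(1+\tau-\rho)(\rho-\tau)}{\tau(1-\tau)}.$$

By (6.2), the sum $\sum_j\xi_j\psi(\rho_j,\sigma)$ equals $-1$ at $\sigma=1$ and $-(1+\tau)/(1-\tau)$ at $\sigma=0$. It is affine in $\sigma$, so

$$\xi_1\psi(\rho_1,\sigma)+\xi_2\psi(\rho_2,\sigma)\le-1\qquad\text{for all }\sigma\in[0,1]. \tag{6.3}$$

None of these choices depends on $n$. For the rest of the section, the constants in $O(\cdot)$ depend only on these choices, and $n$ is sufficiently large. Put

$$M=n^{1/5},\qquad p=\lceil M^3\rceil,\qquad q=n-3-2p,$$

so that $p/q=O(M^{-2})$. Since $f(\tau)=1$ and $f'(\tau)\neq0$, there is $\rho_3=\tau+O(M^{-2})$ such that

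$$Y\equiv Y_*\oplus\rho_1I_p\oplus\rho_2I_p\oplus\rho_3I_q\quad\text{satisfies}\quad\operatorname{Tr}f(Y)=n.$$

With $R=X_*^{1/2}\oplus I_{n-3}$, define

$$X^0=RY^{-1}R,\qquad S^0=\tau^{-1}R^{-1}YR^{-1},\qquad X^1=R^2,\qquad S^1=R^{-1}f(Y)R^{-1},$$

$$\Gamma=X^1-X^0=R\,e(Y)R,\qquad \Omega=\Omega_*\oplus\varepsilon_1I_p\oplus\varepsilon_2I_p\oplus0_q.$$

Here $p\varepsilon_1=M\xi_1+\chi$ and $p\varepsilon_2=M\xi_2$, with $\chi$ chosen so that

$$\Omega\bullet(S^1-S^0)=0. \tag{6.4}$$

To see that this is possible, note that $S^1-S^0=\tau^{-1}R^{-1}Y(\tau I-Y)R^{-1}$. The terms of (6.4) that contain $M$ cancel by (6.2), and the coefficient of $\chi$ is $\rho_1(\tau-\rho_1)/\tau\ne0$. Thus $\chi$ exists and is independent of $n$. In particular, $\varepsilon_j=O(M^{-2})$.

Finally, let $A_1,\dots,A_m$ be a basis of the orthogonal complement of $\operatorname{span}\{\Omega,\Gamma\}$ in $\mathcal S^n$. Put $b_i=A_i\bullet X^1$ and $C=S^1$.

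LEMMA 6.2. *The pairs $(X^0,S^0)$ and $(X^1,S^1)$ determine points $z^0,z^1\in\mathcal F^0$ with the following properties:*

(a) *$z^0$ is on the central path, and $z^1-z^0$ is the pure Newton direction at $z^0$ with centrality parameter $\tau$;*

(b) *$\mu_1=1$ and $z^1\in\mathcal N_{-\infty}(\gamma)$, and if $\gamma>4/5$, then $z^1\in\mathcal N_\infty(\gamma)$.*

*Proof.* The matrices $X^0$, $X^1$, and $S^1$ are feasible by construction. Since $(\rho-1)(\tau-\rho)/\tau=f(\rho)-1$, we have $\Gamma\bullet(S^1-S^0)=\operatorname{Tr}f(Y)-n=0$. Together with (6.4), this shows that $S^0$ is feasible.

We have $X^0S^0=\tau^{-1}I$. At this point, (2.2) with centrality parameter $\tau$ reads

$$\tau^{-1}(X^0)^{-1}\Delta X(X^0)^{-1}+\Delta S=(\tau-1)S^0.$$

For $\Delta z=z^1-z^0$ it reduces to the identity $(Y^2-Y)+Y(\tau I-Y)=(\tau-1)Y$. The solution is unique by Lemma 3.2, which proves (a). Statement (b) follows from $V^1=f(Y)$. ∎

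The next lemma shows that a long primal step lowers the least eigenvalue of $XS$.

LEMMA 6.3. *Let $V\succ0$, $D=W+W^T$, and $I+D\succ0$. Suppose that $WV+VW^T+Z=\alpha(\nu I-V)$ with $\alpha,\nu\ge0$. Then*

$$\lambda_{\min}[(I+D)(V+Z)]\le(1-\lambda_{\min}[D^2])\,\lambda_{\min}[V]+\alpha\nu\|I+D\|.$$

*Proof.* Denote the left-hand side by $\lambda_+$, so that $V+Z\succeq\lambda_+(I+D)^{-1}$. Let $u$ be a unit eigenvector of $V$ for $\lambda=\lambda_{\min}[V]$. Then

$$\lambda_+\,u^T(I+D)^{-1}u\le u^T(V+Z)u\le\lambda\,u^T(I-D)u+\alpha\nu.$$

Moreover, $I-D=(I-D^2)(I+D)^{-1}\preceq(1-\lambda_{\min}[D^2])(I+D)^{-1}$. Now divide by $u^T(I+D)^{-1}u\ge1/\|I+D\|$. ∎

THEOREM 6.4. *Assume (6.1), and consider the instance above with $n$ sufficiently large. Let $z^1,z^2,\dots$ be a finite or infinite sequence in $\mathcal N_{-\infty}(\gamma)$ that starts at the point $z^1$ of Lemma 6.2. Suppose that $z^{k+1}=z^k+\alpha_k\Delta z^k$, where $\alpha_k\in(0,1]$ and $\Delta z^k$ is any solution of the MT system with $P=I$, $H=\sigma_k\mu_kI-V^k$, and $\sigma_k\in[0,1]$. Then*

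$$\mu_k\ge(1-n^{-1/5})\,\mu_1\qquad\text{for all }k\ge1.$$

*Proof.* Primal feasibility means that $X^k=X^1+t_k\Omega+u_k\Gamma$. By induction, (2.2) shows that $S^k$ has the same block structure. We call the $3\times3$ block the *core*. The other blocks of $X$, $S$, and $V$ are multiples $x_j$, $s_j$, and $v_j=x_js_j$ of the identity, for $j=1,2,3$. With $\varepsilon_3=0$, we have $x_j=1+\varepsilon_jt+e(\rho_j)u$. Put

$$h_k=t_{k+1}-t_k,\qquad \ell_k=u_{k+1}-u_k,\qquad \Theta_k=\sum_{1\le i<k}\alpha_i,\qquad B_k=\sum_{1\le i<k}h_i^2.$$

By (2.6), $1-\Theta_k\le\mu_k\le1$.

Fix $r>0$, independent of $n$, such that $g(t)<g(0)$ for $0<|t|\le r$ and

$$\tfrac12X^1\preceq X^1+t\Omega+u\Gamma\preceq\tfrac32X^1\qquad\text{for }|t|,|u|\le r.$$

It suffices to prove that, for all $k\ge1$,

$$\Theta_k<1/M,\qquad |t_k|<r,\qquad |u_k|<r,\qquad \|V^k-V^1\|<1. \tag{6.5}$$

This holds for $k=1$. Suppose that it holds for $k\le K$ and fails for $k=K+1$. For $k\le K$, the matrices $X^k$, $S^k$, $V^k$ and their inverses have operator norm $O(1)$, by (6.5) and $V^k\succeq(1-\gamma)\mu_kI$.

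*Step 1: the size of a step.* Let $k\le K$. Applied to each block, (2.2) gives $\|S^{k+1}-S^k\|=O(\alpha_k+|h_k|+|\ell_k|)$. We have $\Gamma\bullet(S^{k+1}-S^k)=0$ and $p/q=O(M^{-2})$, and $e(\rho_3)$ is bounded away from zero. Therefore

$$s_3^{k+1}-s_3^k=O\big(M^{-2}(\alpha_k+|h_k|+|\ell_k|)\big).$$

The last block of (2.2) gives

$$s_3^ke(\rho_3)\ell_k+x_3^k(s_3^{k+1}-s_3^k)=\alpha_k(\sigma_k\mu_k-v_3^k).$$

For large $n$, these two relations imply

$$\ell_k=O(\alpha_k+M^{-2}|h_k|). \tag{6.6}$$

Since $\Omega_*$ is indefinite and the core of $X^{k+1}$ is positive definite, $h_k=O(1+|\ell_k|)$. With (6.6) and $\alpha_k\le1$, this gives $h_k,\ell_k=O(1)$.

*Step 2: the neighborhood bounds $B_k$.* Let $\lambda_k$ be the least eigenvalue of the core of $V^k$. Let $D_k$ be the core of $(X^k)^{-1/2}(X^{k+1}-X^k)(X^k)^{-1/2}$. Since $\Omega_*$ is nonsingular, $h_k=O(\lambda_{\min}[D_k^2]^{1/2}+|\ell_k|)$. By (6.6),

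$$h_k^2=O(\lambda_{\min}[D_k^2]+\alpha_k).$$

For $k\le K$ we have $\|D_k\|=O(1)$ and $\lambda_k\ge(1-\gamma)/2$. Lemma 6.3, applied to the core, gives

$$\tfrac12(1-\gamma)\,\lambda_{\min}[D_k^2]\le\lambda_k-\lambda_{k+1}+O(\alpha_k).$$

Now $\lambda_1=1-\gamma$, while $\lambda_k\ge(1-\gamma)(1-\Theta_k)$ because $z^k\in\mathcal N_{-\infty}(\gamma)$. Summation yields

$$B_k=O(\Theta_k)\qquad(k\le K+1). \tag{6.7}$$

*Step 3: shortening the last step.* Multiply the step from $z^K$ to $z^{K+1}$ by the least factor $\theta\in(0,1]$ for which one of the four inequalities in (6.5) becomes an equality. From now on, $z^{K+1}$, $\alpha_K$, $h_K$, and $\ell_K$ refer to the shortened step.

The new endpoint lies in $\mathcal F^0$ and satisfies (6.5) with weak inequalities. Relation (6.6) is preserved by homogeneity. Relation (6.7) is preserved because, in terms of the old values, $B_K+\theta^2h_K^2\le(1-\theta)B_K+\theta B_{K+1}$.

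We omit the index $K+1$ on quantities at the endpoint. Thus $\Theta\le1/M$ and $B=O(1/M)$. We will show that all four inequalities in (6.5) are strict at the endpoint, which is a contradiction.

*Step 4: the change in $V$.* Consider one block, and let $d_k$ be the norm of its primal step. In this block, Taylor's theorem for the square root gives

$$F\equiv(X^{k+1})^{1/2}(X^k)^{-1/2}=I+W+O(d_k^2),\qquad W=O(d_k).$$

Also $V^{k+1}=F(V^k+Z)F^T$, where $Z=\alpha_k(\sigma_k\mu_kI-V^k)-WV^k-V^kW^T$. Hence, in this block,

$$V^{k+1}-V^k=\alpha_k(\sigma_k\mu_kI-V^k)+O(\alpha_k^2+d_k^2). \tag{6.8}$$

We have $\sum_k\alpha_k^2\le M^{-2}$. In the core, $d_k=O(\alpha_k+|h_k|)$, so $\sum_kd_k^2=O(1/M)$. In the other blocks, $d_k=O(\alpha_k+M^{-2}|h_k|)$, so $\sum_kd_k^2=O(M^{-2})$. Summing (6.8) gives

$$\|V^k-V^1\|=O(1/M)\qquad(k\le K+1). \tag{6.9}$$

Thus the fourth inequality in (6.5) is strict.

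Let $\hat\sigma=\Theta^{-1}\sum_{k=1}^K\alpha_k\sigma_k\in[0,1]$. Substitute (6.9) and $\mu_k=1+O(1/M)$ into (6.8), and sum again. This gives

$$v_j=f(\rho_j)+\Theta\,[\hat\sigma-f(\rho_j)]+O(M^{-2}),\qquad j=1,2,3. \tag{6.10}$$

*Step 5: dual feasibility.* The equation $\Gamma\bullet(S-S^1)=0$ gives $s_3=f(\rho_3)+O(M^{-2})=1+O(M^{-2})$. By (6.10),

$$1+e(\rho_3)u=v_3/s_3=1-\Theta(1-\hat\sigma)+O(M^{-2}).$$

Since $e(\rho_3)=-(1-\tau)/\tau+O(M^{-2})$, we obtain

$$u=\frac{\tau(1-\hat\sigma)}{1-\tau}\,\Theta+O(M^{-2})=O(1/M). \tag{6.11}$$

Thus the third inequality in (6.5) is strict.

For $j=1,2$, relations (6.10) and (6.11) give

$$s_j-s_j^1=\frac{v_j}{1+\varepsilon_jt+e(\rho_j)u}-f(\rho_j)=\Theta\,\psi(\rho_j,\hat\sigma)+O(M^{-2}).$$

By (6.9) and (6.11), the core contributes $g(t)-g(0)+O(1/M)$ to $\Omega\bullet(S-S^1)$. This inner product is zero, and $p\varepsilon_j=M\xi_j+O(1)$. Hence

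$$0=g(t)-g(0)+M\Theta\sum_{j=1}^2\xi_j\psi(\rho_j,\hat\sigma)+O(1/M).$$

By (6.3),

$$[g(0)-g(t)]+M\Theta\le O(1/M).$$

Both terms on the left are nonnegative, and $g(0)-g(\pm r)$ are positive constants. For large $n$, it follows that $\Theta<1/M$ and $|t|<r$. All four inequalities in (6.5) are therefore strict, contradicting Step 3. ∎

COROLLARY 6.5 (failure of the semilong-step and long-step methods with the pure Newton direction). *Consider Algorithm I with $P^k=I$ and $\sigma\in(0,1)$. Let either $\mathcal N=\mathcal N_\infty(\gamma)$ with $\gamma\in(4/5,1)$, or $\mathcal N=\mathcal N_{-\infty}(\gamma)$ with $\gamma\in(0,1)$. For all sufficiently large $n$:*

(a) *there are an SDP of order $n$ and a starting point in $\mathcal N$ such that every iterate satisfies $\mu_k>\mu_0/2$;*

(b) *if $9(1-\gamma)<(1+\sigma)^2/(4\sigma)$, there are an SDP of order $n$ and a starting point on its central path such that every iterate satisfies $\mu_k>\sigma\mu_0/2$.*

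*Consequently, for large enough $L$, the algorithm either meets an unsolvable Newton system or never terminates.*

*Proof.* Steps of length zero may be ignored. For (a), take $\tau=1/36$, which satisfies (6.1), start at $z^1$, and apply Theorem 6.4. For (b), take $\tau=\sigma$ and start at $z^0$. By Lemma 6.2, the algorithm chooses $\alpha_0=1$ and reaches $z^1$, where $\mu_1=\sigma\mu_0$. Theorem 6.4 applies from there. ∎

The condition in (b) holds when $\gamma>4/5$ and $\sigma\le1/5$. It holds for every $\sigma\in(0,1)$ when $\gamma\ge8/9$.

## 7. Concluding remarks

The semilong-step method is polynomial for the whole MT family when $\gamma<4/5$, and it can fail when $4/5<\gamma<1$. Below this threshold, one corrector per iteration and a slightly larger neighborhood give the bound $O(\sqrt nL)$ for all MT and MZ directions.

The threshold also limits Algorithm II for the MT family. Let $4/5<\gamma<1$ and take the core of section 6. For large $n$, pad $X_*$ with the identity, and pad $V_*$ with a multiple of the identity so that $\mu=1$. Choose the $A_i$ to span the orthogonal complement of $\Omega_*\oplus0$, and choose $b$ and $C$ to make this point feasible. It then lies in $\mathcal N_\infty(\gamma)$. For $\Delta X=\Omega_*\oplus0$, the equation $g'(0)=0$ says that $D\bullet(WV+VW^T)=0$. Taking $Z=-WV-VW^T$ shows that the pure Newton system is singular at this point.

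Three questions are not settled here. The first is the complexity of Algorithm I at $\gamma=4/5$ exactly. The second is whether $4/5$ is also the limit for the MZ family in Corollary 5.2. The third concerns the AHO direction: our bound uses the corrector, so it does not decide the question raised in [8] about the uncorrected semilong-step method.
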